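# A Sharp Threshold for Observational Learning with Unknown Type Shares and Log-Concave Signals

Claude

*Autonomous unpublished manuscript*

Abstract— **We study sequential observational learning by normal and biased agents when the share of normal agents is unknown but bounded away from zero and one. For two-point priors on this share, Acemoglu, Dahleh, Ozdaglar, and Tahbaz-Salehi obtained complete learning for very small biases and generic failure for very large ones. We give a formula for a critical bias, which depends on the prior only through the endpoints of its support. Below it, learning is complete for every prior and every smooth, unbounded signal structure. Above it, under a log-concavity condition on the signals, learning is incomplete at every bias if the prior is finitely supported or has a density, and at almost every bias if the prior is arbitrary. At the critical bias, under the same condition, learning is incomplete for finitely supported priors and complete for priors with a density. A counterexample shows that the condition on the signals cannot simply be dropped.**

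## I. Introduction

It has been known since Banerjee [1] and Bikhchandani, Hirshleifer, and Welch [2] that rational agents who observe one another's actions may fail to pool their information. Smith and Sørensen [3] showed that unbounded private beliefs remove this failure when preferences are identical. They also found a second failure, *confounded learning*, which arises when preferences differ: the public belief settles at a point where actions have the same distribution in both states.

Acemoglu, Dahleh, Ozdaglar, and Tahbaz-Salehi [4] observed that uncertainty about the composition of society can have the same effect. In their model, a normal agent takes action 1 when her belief in state 1 exceeds $1/2$, and a biased agent does so when it exceeds $h$. The share $\lambda$ of normal agents takes one of two values. Under a tail condition on the signals, they prove complete learning for $h$ in an unspecified neighborhood of $1/2$. For $h$ near $0$, they conclude that learning is generically incomplete, because a confounding belief is locally stable. This leaves open the intermediate biases, all richer priors, and the question of whether beliefs that start at the prior ever approach the confounding belief.

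In this paper, we address all three. Let the prior on $\lambda$ have a support with endpoints $0<\lambda_-<\lambda_+<1$, and normalize $h\le 1/2$. We compute a number $h^*\in(0,1/2)$ from $\lambda_\pm$ and the signal distributions, and show that learning is complete for $h>h^*$. Under a log-concavity condition, satisfied for instance by Gaussian signals, we prove the following converses.

- If the prior has finite support, learning is complete **if and only if** $h>h^*$.
- If the prior has a density, learning is complete **if and only if** $h\ge h^*$.
- For an arbitrary prior, learning is incomplete for almost every $h<h^*$.

The converses require two new arguments. The first is global: we construct histories that lead from the given prior arbitrarily close to a confounding belief. This step is indispensable, since we also exhibit signals for which confounding beliefs exist and learning is nevertheless complete. The second is local. The stability criterion of [3], used in [4], concerns exponential convergence in finitely many dimensions. With a continuous prior, the posterior is infinite-dimensional, and learning about $\lambda$ disturbs the belief dynamics by terms of order $1/n$, which are not summable. We remove these terms by a change of variable. What remains is controlled by the third posterior moments, which are summable for every prior.

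Besides [3] and [4], the closest work is that of Wang [5], who considers an unknown share of naive agents and finds environments in which confounded learning is globally stable. Danenberg and Wolitzky [6] study confounding when outcomes rather than actions are observed. Continuous priors appear in Jackson, Malladi, and McAdams [7], where messages are relayed with unknown noise, and in Kaji, Kandori, and Yamamoto [8], who prove incomplete learning and local stability for a single decision maker in a Gaussian regression.

We borrow several ideas. That a belief martingale can be blocked by an uninformative belief goes back to McLennan [9]; see also [3] and [10]. The link between log-concavity and monotone updating is due to Smith, Sørensen, and Tian [11]. Bohren and Hauser [12] pass from local to global stability by constructing action sequences, and Frick, Iijima, and Ishii [13] use powers of likelihood ratios as supermartingales.

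Section II describes the model. Section III proves the threshold theorem, Section IV treats ex post learning, and Section V concludes. The two stability results are proved in the Appendix.

## II. The Model

### A. Agents and Observations

The model is that of [4], with a general prior on the type share. The state $\theta\in\{0,1\}$ is uniformly distributed. The share $\lambda$ is independent of $\theta$ and has law $\mathbb H$, with support $\Lambda$. Throughout, we assume
$$0<\lambda_-:=\min\Lambda<\lambda_+:=\max\Lambda<1,$$
and we write $\sigma=\lambda_+-\lambda_-$.

Given $(\theta,\lambda)$, agents $n=1,2,\dots$ are independently normal with probability $\lambda$ and biased otherwise. Agent $n$ sees her own type, a private signal, and the earlier actions $x^{n-1}$, and chooses $x_n\in\{0,1\}$. Her payoff is $\mathbb I\{\theta=1\}+1-t_n$ from action 1 and $\mathbb I\{\theta=0\}+t_n$ from action 0. Here $t_n=1/2$ for a normal agent and $t_n=h$ for a biased one.

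Exchanging the names of the states and of the actions replaces $h$ by $1-h$ and preserves all our assumptions. We therefore take $h\in[0,1/2]$ and put
$$\kappa=\log\frac{1-h}{h}\in[0,\infty].$$

### B. Solution Concept and Learning

In a Perfect Bayesian Equilibrium, agent $n$ chooses 1 when her posterior probability of state 1 exceeds $t_n$. Ties will have probability zero. Let $q_n=\mathbb P(\theta=1\mid x^{n-1})$ be the social belief.

*Definition 1:* Learning *occurs* on a sample path if $q_n\to\theta$. It is *complete* if it occurs almost surely, and *incomplete* otherwise.

This is the notion used in the proofs of [4]. Complete learning is equivalent to convergence in probability of the agents' own posteriors to the truth.

### C. Private Beliefs

We identify a signal with its log-likelihood ratio $Z_n$. Given $\theta=j$, the signals are i.i.d. with distribution function $F_j$, and are independent of $\lambda$ and the types. As in [4], $F_j$ is continuously differentiable and strictly increasing on $\mathbb R$, so private beliefs are unbounded. The densities satisfy $f_1(z)=e^zf_0(z)$.

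The ratio $F_1(z)/F_0(z)=\mathbb E[e^Z\mid Z\le z,\theta=0]$ is increasing and smaller than $\min(1,e^z)$. In particular,
$$\varphi(z):=z+\log\frac{F_0(z)}{F_1(z)}>0 .$$
The following condition is imposed only where stated.

*Assumption 1:* $F_0$ and $1-F_1$ are log-concave, and $f_0$ is locally Lipschitz.

It holds whenever $f_0$ is log-concave. It implies $f_0>0$, because $f_0/F_0$ is nonincreasing and $F_0$ is strictly increasing.

## III. Main Results: A Threshold for Social Learning

### A. Equilibrium Strategies

Let $a_n=\log\frac{1-q_n}{q_n}$. A normal agent chooses 0 when $Z_n<a_n$, and a biased agent does so when $Z_n<a_n-\kappa$. Given $\theta=j$, $\lambda$, and $a_n=a$, action 0 therefore has probability
$$\psi_j(a,\lambda)=F_j(a-\kappa)+\lambda W_j(a),\qquad W_j(a)=F_j(a)-F_j(a-\kappa).$$
We have $\psi_1(a,\lambda)<\psi_0(a,\lambda)$, $W_j>0$ when $\kappa>0$, and
$$\lambda_-F_j(a)\le\psi_j(a,\lambda)\le F_j(a).\tag{1}$$
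For $l,l'\in[\lambda_-,\lambda_+]$, define
$$\Delta(a,l,l')=\psi_0(a,l)-\psi_1(a,l'),\qquad \Gamma(a)=\Delta(a,\lambda_-,\lambda_+).$$
Then $\Delta(a,l,l')\ge\Gamma(a)$. A zero of $\Delta(\cdot,l,l')$ is a confounding belief. It is *simple* if $\partial_a\Delta\ne0$ there.

### B. Social Belief Process

A *public posterior* is a triple $(a,\nu^0,\nu^1)$, where $a\in\mathbb R$ and $\nu^j$ is a probability measure on $\Lambda$, the conditional law of $\lambda$ in state $j$. We use the weak topology on measures. Any public posterior can serve as a prior from which to start the process.

Let $m^j$ be the mean of $\nu^j$, and write
$$A=\psi_0(a,m^0),\qquad B=\psi_1(a,m^1),\qquad D=A-B.$$
By Bayes' rule, action $x$ moves $a$ to $T_x(a;m^0,m^1)$, where
$$T_0(a;l,l')=a+\log\frac{\psi_0(a,l)}{\psi_1(a,l')},\qquad T_1(a;l,l')=a+\log\frac{1-\psi_0(a,l)}{1-\psi_1(a,l')}.$$
It multiplies $\nu^j$ by the density
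$$\frac{\psi_j(a,\lambda)}{\psi_j(a,m^j)}\ \text{ if }x=0,\qquad \frac{1-\psi_j(a,\lambda)}{1-\psi_j(a,m^j)}\ \text{ if }x=1.\tag{2}$$
Both updates are continuous maps of the public posterior. By (1),
$$|T_0(a;l,l')-\varphi(a)|\le\log(1/\lambda_-),\quad\text{and hence}\quad T_0\ge\log\lambda_-.\tag{3}$$

Action 0 has predictive probability $\bar\psi=(1-q)A+qB$. Let $\xi=1/\bar\psi$ if $x=0$ and $\xi=-1/(1-\bar\psi)$ if $x=1$. Then $\xi$ has conditional mean zero, $|\xi|\ge1$, and the next social belief $q'$ satisfies
$$q'-q=-q(1-q)D\xi.\tag{4}$$

When $\kappa<\infty$, the updating rules have a symmetry that we call *reflection*. Replace $(\theta,x,\lambda,a)$ by $(1-\theta,1-x,1-\lambda,\kappa-a)$, and $F_j(z)$ by $\tilde F_j(z)=1-F_{1-j}(-z)$. Then
$$\tilde\psi_j(\kappa-a,1-\lambda)=1-\psi_{1-j}(a,\lambda),\qquad \tilde W_j(\kappa-a)=W_{1-j}(a).$$
The reflected process thus obeys the same rules with the reflected primitives. Reflection preserves Assumption 1.

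### C. Asymptotic Beliefs

Let $\mathcal E$ be the event that $a_n$ has a finite limit $a_\infty$.

*Lemma 1:* Start from any public posterior. Almost surely, learning fails exactly on $\mathcal E$. On $\mathcal E$ we have $D_n\to0$ and $\Gamma(a_\infty)\le0$. If $\kappa>0$, then on $\mathcal E$ we also have $\nu_n^\theta\to\delta_\lambda$, and
$$\Delta(a_\infty,\lambda,\lambda_+)\le0\ \text{ if }\theta=0,\qquad \Delta(a_\infty,\lambda_-,\lambda)\le0\ \text{ if }\theta=1.\tag{5}$$
If $\mathbb P(\mathcal E)>0$, then $\mathcal E$ has positive probability in each state.

*Proof:* The martingale $q_n$ converges to $q_\infty=\mathbb P(\theta=1\mid x_1,x_2,\dots)$. This equals $\theta$ almost surely when it lies in $\{0,1\}$, and it lies in $(0,1)$ exactly on $\mathcal E$. The first and last claims follow. On $\mathcal E$, (4) forces $D_n\to0$, and $D_n\ge\Gamma(a_n)$.

By the strong law for bounded martingale differences, the frequency of action 0 converges on $\mathcal E$ to $\psi_\theta(a_\infty,\lambda)$. For $\kappa>0$, it follows that on $\mathcal E$ the share $\lambda$ is a function of $\theta$ and the action sequence. By martingale convergence, the first two moments of $\nu_n^\theta$ then tend to $\lambda$ and $\lambda^2$. Thus $\nu_n^\theta\to\delta_\lambda$, and (5) follows from $D_n\to0$. ■

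We next determine when $\Gamma$ has a zero. Write $\Gamma(a)=V(a-\kappa)-U(a)$, where
$$U=\lambda_+F_1-\lambda_-F_0,\qquad V=(1-\lambda_-)F_0-(1-\lambda_+)F_1 .$$
Both functions tend to $0$ at $-\infty$ and to $\sigma$ at $+\infty$. Since $f_1=e^zf_0$, the function $U$ strictly decreases and then strictly increases, while $V$ does the opposite. Hence $U<\sigma$, $V>0$, and each takes every value in $(0,\sigma)$ exactly once, on its increasing branch. Define
$$K(w)=U^{-1}(w)-V^{-1}(w),\qquad \kappa^*=\min_{0<w<\sigma}K(w),\qquad h^*=\frac1{1+e^{\kappa^*}}.\tag{6}$$

*Lemma 2:* The minimum in (6) is attained and positive, and $\Gamma>0$ near $-\infty$. Moreover:

1. If $\kappa<\kappa^*$, then $\Gamma>0$ everywhere.
2. If $\kappa=\kappa^*$, then $\Gamma\ge0$ and $\Gamma$ has a zero.
3. If $\kappa>\kappa^*$, then $\Gamma$ takes a negative value, and so has a zero.
4. If $f_0>0$, all zeros of $\Gamma$ are simple for $\kappa=\infty$ and for almost every finite $\kappa$.

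*Proof:* The function $K$ is continuous and tends to $+\infty$ at both ends of $(0,\sigma)$. It is positive because $V-U=F_0-F_1>0$. Its range is therefore $[\kappa^*,\infty)$ with $\kappa^*>0$. Near $-\infty$ we have $U<0$, so $\Gamma>0$.

For finite $\kappa$, $\Gamma(a)=0$ means that $U(a)=V(a-\kappa)=w$ for some $w\in(0,\sigma)$. Equivalently, $a=U^{-1}(w)$ and $K(w)=\kappa$. This gives item 1, and item 2 follows by continuity in $\kappa$. If $w$ minimizes $K$, $a=U^{-1}(w)$, and $\kappa>\kappa^*$, then $V(a-\kappa)<w=U(a)$. This gives item 3.

If $f_0>0$, then $K$ is continuously differentiable, and at a zero $a$ of $\Gamma$ we have $K'(w)=1/U'(a)-1/V'(a-\kappa)$. A zero can thus fail to be simple only when $\kappa$ is a critical value of $K$. Such values form a null set by Sard's theorem. For $\kappa=\infty$, $\Gamma=-U$ has a single zero, at which $U'>0$. ■

### D. Reaching a Confounding Belief

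*Lemma 3:* Under Assumption 1, $\varphi$ is nondecreasing. So are $T_0(\cdot;l,l')$ and $T_1(\cdot;l,l')$ whenever $l\le l'$.

*Proof:* Integration by parts gives
$$e^{-\varphi(a)}=1-\int_0^\infty e^{-z}\,\frac{F_0(a-z)}{F_0(a)}\,dz .$$
The ratio in the integrand is nondecreasing in $a$ by log-concavity, so $\varphi$ is nondecreasing. With $\rho_j=f_j/F_j$, this says that $\rho_1\le1+\rho_0$.

Let $\kappa<\infty$ and $b=a-\kappa$. Put $w_0=lF_0(a)/\psi_0(a,l)$ and $w_1=l'F_1(a)/\psi_1(a,l')$. Since $l\le l'$ and $F_1/F_0$ is increasing, $w_1\ge w_0$. Also $\rho_0(a)\le\rho_0(b)$. Therefore
$$\begin{aligned}\partial_a\log\psi_1(a,l')&=w_1\rho_1(a)+(1-w_1)\rho_1(b)\\&\le1+w_1\rho_0(a)+(1-w_1)\rho_0(b)\\&\le1+w_0\rho_0(a)+(1-w_0)\rho_0(b)=1+\partial_a\log\psi_0(a,l).\end{aligned}$$
This is the claim for $T_0$. Reflection gives it for $T_1$, and the case $\kappa=\infty$ follows by taking pointwise limits. ■

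*Lemma 4:* Consider the history $1,1,\dots$ starting from $(a_1,\nu^0,\nu^1)$. If $\nu^0=\nu^1$, then $a_n\to-\infty$. Whenever $a_n\to-\infty$ along this history,
$$\sum_nF_0(a_n)=\infty\qquad\text{and}\qquad\sum_nF_1(a_n)<\infty .$$

*Proof:* The function $\chi(a)=\max_{\lambda\in\Lambda}\frac{1-\psi_0(a,\lambda)}{1-\psi_1(a,\lambda)}$ is continuous and less than 1. If $\nu^0=\nu^1=\nu$, then
$$e^{a_{n+1}-a_1}=\frac{\int\prod_{i\le n}(1-\psi_0(a_i,\lambda))\,d\nu}{\int\prod_{i\le n}(1-\psi_1(a_i,\lambda))\,d\nu}\le\prod_{i\le n}\chi(a_i).$$
Thus $a_n\le a_1$. Infinitely many visits to a compact set would send the product to zero, which is a contradiction. Hence $a_n\to-\infty$.

Now suppose only that $a_n\to-\infty$. The step $a_n-a_{n+1}=\log\frac{1-B_n}{1-A_n}$ lies between $D_n$ and $-\log(1-A_n)$ when $D_n\ge0$. By (1) and $F_1(a)\le e^aF_0(a)$, for large $n$ we get
$$\tfrac12\lambda_-F_0(a_n)\le a_n-a_{n+1}\le2F_0(a_n)\le1 .$$
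The upper bound makes the first series diverge. The second converges because
$$F_1(a_n)\le\frac2{\lambda_-}e^{a_n}(a_n-a_{n+1})\le\frac{2e}{\lambda_-}\,(e^{a_n}-e^{a_{n+1}}).\qquad■$$

A long run of ones therefore concentrates $\nu^0$ at its lowest point, while distorting $\nu^1$ only by a bounded factor. This lets us move the two conditional posteriors one at a time.

Let $\mathcal S$ be the closure of the set of public posteriors generated by finite histories from the prior $(0,\mathbb H,\mathbb H)$. By continuity, both updates map $\mathcal S$ into itself.

*Lemma 5:* Let Assumption 1 hold and $\kappa>0$.

1. $\mathcal S$ contains a point $(a,\delta_{\lambda_-},\nu)$ with $\nu$ equivalent to $\mathbb H$.
2. Along the history $0,0,\dots$ from any such point, $\nu_n^1\to\delta_{\lambda_+}$. Moreover, $\mathcal S$ contains a point $(a',\delta_{\lambda_-},\delta_{\lambda_+})$.
3. If $(a,\delta_l,\delta_{l'})\in\mathcal S$, $l\le l'$, and $\Delta(\cdot,l,l')$ has a zero, then $(a^*,\delta_l,\delta_{l'})\in\mathcal S$ for some such zero $a^*$.

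*Proof:* *Item 1.* Take any $(a,\nu^0,\nu^1)\in\mathcal S$ with $\lambda_-\in\operatorname{supp}\nu^0$ from which the run of ones has $a_n\to-\infty$. For $a\le0$, log-concavity gives
$$W_0(a)\ge\bigl(1-F_0(-\kappa)/F_0(0)\bigr)F_0(a).$$
So $\sum W_0(a_n)=\infty$ by Lemma 4. For $\lambda>\lambda'$,
$$\frac{1-\psi_0(a_n,\lambda)}{1-\psi_0(a_n,\lambda')}\le e^{-(\lambda-\lambda')W_0(a_n)},$$
and hence $\nu_n^0\to\delta_{\lambda_-}$. Since $\prod(1-F_1(a_n))>0$, the densities $d\nu_n^1/d\nu^1$ are uniformly bounded above and away from zero.

Now append one action 0 to a long run. By (1), this multiplies both measures by densities in $[\lambda_-,1/\lambda_-]$. By (3) and $0<\varphi(a_n)\le\varphi(0)$, it puts $a$ in a fixed compact set. Passing to a subsequence, we obtain a point $(a',\delta_{\lambda_-},\nu)\in\mathcal S$ with $\nu$ equivalent to $\nu^1$. By Lemma 4, the prior is an admissible starting point, which proves item 1.

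*Item 2.* Along the run of zeros, $\nu^0_n$ stays equal to $\delta_{\lambda_-}$, and $a_n$ is bounded below by (3). For $\lambda>\lambda'$ we have $\psi_1(a,\lambda')/\psi_1(a,\lambda)\le e^{-(\lambda-\lambda')W_1(a)}$. Thus $\nu_n^1\to\delta_{\lambda_+}$ whenever $\sum W_1(a_n)=\infty$. If $(a_n)$ has a bounded subsequence, both claims follow.

Otherwise $a_n\to+\infty$. If $\kappa<\infty$, we apply the reflection of the argument for item 1, which used only that $\mathcal S$ is closed and invariant. It gives $\sum W_1(a_n)=\infty$ and a point $(a',\nu',\delta_{\lambda_+})\in\mathcal S$ with $\nu'$ equivalent, hence equal, to $\delta_{\lambda_-}$. If $\kappa=\infty$, then $W_1(a_n)\to1$, so $m_n^1\to\lambda_+$ and $a_{n+1}-a_n\to\log(\lambda_-/\lambda_+)<0$. This contradicts $a_n\to+\infty$.

*Item 3.* Suppose that $a$ is not a zero, and let $a^*$ be a nearest zero. The displacement $T_0(z;l,l')-z$ has the sign of $\Delta(z,l,l')$, and $T_1(z;l,l')-z$ has the opposite sign. One of the two maps therefore moves every point from $a$ up to, but excluding, $a^*$ strictly in the direction of $a^*$. By Lemma 3 it never crosses its fixed point $a^*$. Its iterates converge to a fixed point, which must be $a^*$. ■

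When the prior has a density, we can always reach a *simple* zero.

*Lemma 6:* Let Assumption 1 hold, $\kappa^*<\kappa<\infty$, and let $\mathbb H$ be absolutely continuous. Then $\mathcal S$ contains a point $(a^*,\delta_{\lambda_-},\delta_l)$, where $l>\lambda_-$ and $a^*$ is a simple zero of $\Delta(\cdot,\lambda_-,l)$.

*Proof:* Call $l$ *regular* if all zeros of $\Delta(\cdot,\lambda_-,l)$ are simple. We can write $\Delta(a,\lambda_-,l)=W_1(a)(M(a)-l)$ with $M$ continuously differentiable. By Sard's theorem, $\mathbb H$-almost every $l$ is regular.

Start the random process from the point in item 1 of Lemma 5. It remains in $\mathcal S$. Suppose that $\mathbb P(\mathcal E)>0$. By Lemma 1, on $\mathcal E\cap\{\theta=1\}$ the process converges to $(a_\infty,\delta_{\lambda_-},\delta_\lambda)$ with $\Delta(a_\infty,\lambda_-,\lambda)=0$. On this event $\lambda$ is almost surely regular and larger than $\lambda_-$, and we are done.

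Suppose instead that $\mathbb P(\mathcal E)=0$. Then $a_n\to+\infty$ in state 0. So $\mathcal S$ contains points $(a,\delta_{\lambda_-},\nu)$ with $\nu$ equivalent to $\mathbb H$ and $a$ arbitrarily large.

All but countably many points of $\Lambda$ are limits of $\Lambda$ from both sides. Choose a regular $l<\lambda_+$ of this kind, so close to $\lambda_+$ that $\Delta(\cdot,\lambda_-,l)$ takes a negative value. This function is positive near $-\infty$, so it has a zero $\hat a$. Start from one of the above points with $a\ge\hat a$, and select the actions by the rule
$$x_n=0\ \text{ if }m_n^1<l,\qquad x_n=1\ \text{ otherwise.}$$
In both cases $a_{n+1}\ge T_{x_n}(a_n;\lambda_-,l)$, so $a_n\ge\hat a$ for all $n$ by Lemma 3. Action 1 occurs infinitely often, by item 2 of Lemma 5. After each occurrence, $a_{n+1}\le\kappa-\log(1-\lambda_+)$ by the reflection of (3). Thus $a_n$ visits a compact set infinitely often, and $I_n:=\sum_{i<n}W_1(a_i)^2\to\infty$.

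Let $g_n=d\nu_n^1/d\nu$ be the product of the factors (2), regarded as a function on $[\lambda_-,\lambda_+]$. Our rule makes each factor at least 1 at $l$, so $g_n(l)\ge1$. Differentiation gives $(\log g_n)''\le-I_n$.

Fix a small $\varepsilon>0$ and a compact interval $J\subset(l,l+\varepsilon)$ with $\nu(J)>0$. If $g_n(\lambda)\ge\varepsilon$ for some $\lambda\ge l+\varepsilon$, then for $z\in J$,
$$\log g_n(z)\ge\log\varepsilon+\tfrac12I_n(z-l)(l+\varepsilon-z).$$
For large $n$ this contradicts $\int g_n\,d\nu=1$. The same argument applies to the left of $l$, so $\nu_n^1\to\delta_l$. Hence $\mathcal S$ contains a point $(a',\delta_{\lambda_-},\delta_l)$, and item 3 of Lemma 5 finishes the proof. ■

### E. The Threshold

Call a public posterior a *trap* if, starting anywhere in some neighborhood of it, $(a_n)$ stays bounded with positive probability. Every finite history has positive probability, so learning is incomplete whenever $\mathcal S$ contains a trap. We can now prove our main result.

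**Theorem 1:** Let $0<\lambda_-<\lambda_+<1$ and $h\in[0,1/2]$, and define $h^*$ by (6).

(a) Learning is complete if $h>h^*$. It is also complete at $h=h^*$ if at least one of $\lambda_-,\lambda_+$ is not an atom of $\mathbb H$.

Under Assumption 1, the following also hold.

(b) If $\mathbb H$ has finite support, learning is complete if and only if $h>h^*$.

(c) If $\mathbb H$ is absolutely continuous, learning is complete if and only if $h\ge h^*$.

(d) For every $\mathbb H$, learning is incomplete for all $h\in[0,h^*)\setminus N$. Here $N\subset(0,h^*)$ is a Lebesgue-null set that depends only on the signal structure and $\lambda_\pm$.

*Proof:* (a) If $h>h^*$, then $\Gamma>0$ by Lemma 2, so $\mathbb P(\mathcal E)=0$ by Lemma 1. If $h=h^*$, then $\Gamma\ge0$. By (5), on $\mathcal E$ we must have $\lambda=\lambda_-$ in state 0 and $\lambda=\lambda_+$ in state 1. If $\mathbb P(\mathcal E)>0$, both cases have positive probability, so both endpoints are atoms.

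(b) Let $h\le h^*$. By Lemmas 2 and 5, $\mathcal S$ contains $(a^*,\delta_{\lambda_-},\delta_{\lambda_+})$ for some zero $a^*$ of $\Gamma$. This point is a trap by Lemma 3 and by Lemma 7 in the Appendix. The other direction is (a).

(d) Let $N$ be the set of $h<h^*$ for which $\Gamma$ has a zero that is not simple. By Lemma 2, $N$ is null and $0\notin N$. For every other $h<h^*$, the point $(a^*,\delta_{\lambda_-},\delta_{\lambda_+})\in\mathcal S$ given by Lemma 5 is a trap, by Lemma 8 in the Appendix.

(c) Part (a) covers $h\ge h^*$, and (d) covers $h=0$. For $0<h<h^*$, the point given by Lemma 6 is a trap by Lemma 8. ■

Theorem 1 shows that the threshold is set by the two most extreme shares that agents consider possible, however little weight these receive. Part (a) needs neither the tail condition of [4, Proposition 1] nor log-concavity. Parts (b) and (c) have no genericity qualification.

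*Example:* Let the private belief $r$ have distribution function $2r-r^2$ in state 0 and $r^2$ in state 1. Then $f_0(z)=2e^z/(1+e^z)^3$ is log-concave. With $k=h/(1-h)$ and $X=e^a$, the function $\Gamma$ is a positive multiple of
$$2k(1-\lambda_++k\lambda_+)X^2-\bigl(\sigma(1-k^2)-4k\bigr)X+2\bigl(\lambda_-+k(1-\lambda_-)\bigr).$$
Thus $h^*/(1-h^*)$ is the unique $k\in(0,1)$ with
$$\sigma(1-k^2)-4k=4\sqrt{k(1-\lambda_++k\lambda_+)\bigl(\lambda_-+k(1-\lambda_-)\bigr)} .$$
The roots are simple for $h<h^*$, so $N$ is empty. For $(\lambda_-,\lambda_+)=(0.1,0.9)$ we get $h^*\approx0.11$. As both endpoints approach some $\bar\lambda\in(0,1)$, we get $h^*\sim\sigma^2/(16\bar\lambda(1-\bar\lambda))$.

Near $h=0$, a weaker shape condition suffices. The proof of [4, Proposition 2] relies on the positivity of an eigenvalue $w_3$, which in our notation is $\varphi'(a^*)$. The hypothesis printed there holds for every signal structure, and becomes $\varphi'>0$ once a minus sign is inserted on its right-hand side. Under that reading, our method supplies the global step and removes the genericity qualification.

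*Proposition 2:* Suppose that $\mathbb H$ has finite support, $\varphi'>0$, and $f_0(z)\to0$ as $z\to-\infty$ (as holds when private beliefs have bounded densities). Then learning is incomplete for all sufficiently small $h\ge0$.

*Proof:* First take $\kappa=\infty$. Then $W_j=F_j$, and items 1 and 2 of Lemma 5 use Assumption 1 only through the monotonicity of $\varphi$. Let $a^*$ be the zero of $\Gamma=-U$, and write $T_x=T_x(\cdot;\lambda_-,\lambda_+)$. The map $T_0=\varphi+\log(\lambda_-/\lambda_+)$ is increasing and moves every other point toward $a^*$. Hence $(a^*,\delta_{\lambda_-},\delta_{\lambda_+})\in\mathcal S$. Moreover,
$$T_0'(a^*)=\varphi'(a^*)>0,\qquad T_1'(a^*)=1+\frac{U'(a^*)}{1-\lambda_+F_1(a^*)}>0.$$

As $\kappa\to\infty$, $\psi_j$ and $\partial_a\psi_j$ converge uniformly on compact sets to their values at $\kappa=\infty$. Since $U$ changes sign at $a^*$, $\Gamma$ has a zero that tends to $a^*$. The proof of Lemma 7 therefore works for all large $\kappa\le\infty$ with the same interval $J$ and the same constants $\rho,C,c$. Fix a history after which the function $\Phi$ of that proof is less than $c$ when $\kappa=\infty$. By continuity, this remains true for all large $\kappa$. ■

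In general, however, the existence of a confounding belief does not imply that learning fails.

*Proposition 3:* For every $\mathbb H$, there is a signal structure with positive Lipschitz densities for which learning is complete on a nondegenerate interval of values $h<h^*$.

*Proof:* Let $\eta=\sigma/3$, $\varepsilon=\eta/10$, and $\kappa\in[2\varepsilon,4\varepsilon]$. Set $f_0=(1-\eta)f_0^{w}+\eta f_0^{s}$. The weak component is a density $f_0^w(z)=e^{-z/2}g(z)$, where $g$ is smooth, even, and supported on $[-\varepsilon,\varepsilon]$. The strong component is
$$f_0^s(z)=\frac{\gamma(1+\gamma)}{1+2\gamma}\min\{e^{\gamma z},e^{-(1+\gamma)z}\}.$$
Each component satisfies $e^zf_0(z)=f_0(-z)$. So this is a signal structure, and reflection leaves it unchanged. Choose $\gamma>0$ so small that $\gamma e^{5\varepsilon}\le\min(\lambda_-,1-\lambda_+)$ and $F_0^s-F_1^s\ge1/2$ on $[-4\varepsilon,0]$. Since $\Gamma(\varepsilon)\le\eta-(1-\eta)\sigma<0$, Lemma 2 gives $h<h^*$.

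Let $O=(-\infty,-\varepsilon]\cup[\kappa+\varepsilon,\infty)$. For $a\le-\varepsilon$ we have $e^{\varphi(a)}=(1+\gamma)/\gamma$, so (3) gives $T_0(a;l,l')\ge5\varepsilon\ge\kappa+\varepsilon$ for all $l,l'$. In particular $\Gamma(a)>0$, and action 1 lowers $a$. Reflection gives the corresponding statements for $a\ge\kappa+\varepsilon$. Thus $a_n$ cannot leave the closed set $O$, and $\Gamma>0$ on $O$.

Initially $a_1=0$ and $m^0=m^1$, so $D_1\ge\eta/2=5\varepsilon$. After either action, $|a_2|\ge D_1$, and hence $a_2\in O$. Lemma 1 now gives $\mathbb P(\mathcal E)=0$. ■

## IV. Ex Post Learning

Corollary 3 of [4] shows, for $h=0$ and a two-point prior, that learning occurs under two of the four values of $(\theta,\lambda)$. For $h>0$, Lemma 4 shows that learning is possible under every value. This is the analogue of the positive probability of an immediate correct herd in the single-type model (see, e.g., [14]).

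*Corollary 4:* Let $0<h\le1/2$. Conditional on any $(\theta,\lambda)\in\{0,1\}\times\Lambda$, with positive probability every agent chooses action $\theta$ and learning occurs.

Suppose in addition that Assumption 1 holds, $\Lambda=\{\lambda_-,\lambda_+\}$, and $h\le h^*$. Then the conditional probability of learning is one under $(0,\lambda_+)$ and $(1,\lambda_-)$. It lies strictly between zero and one under $(0,\lambda_-)$ and $(1,\lambda_+)$.

*Proof:* By Lemma 4, $q_n\to1$ along the run of ones. Given $(1,\lambda)$, this run has probability at least $\prod_n(1-F_1(a_n))>0$. Lemma 4 allows any initial $a_1$, so reflection covers state 0. For the second statement, (5) rules out failure under $(0,\lambda_+)$ and $(1,\lambda_-)$. By Theorem 1(b) and Lemma 1, failure has positive probability in each state, and hence under each of the other two pairs. ■

## V. Conclusions

We located the boundary between complete and confounded learning in the model of [4], for log-concave signals and type shares bounded away from zero and one. The characterization holds at every bias for finitely supported and for absolutely continuous priors, and outside a null set of biases for all other priors. We do not know whether this null set can always be removed. Without a shape restriction on the signals, $h>h^*$ remains sufficient for complete learning, but learning can also be complete below $h^*$, because the social belief may jump over the confounding region forever.

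## Appendix: Local Stability of Confounding Beliefs

Here time is counted from $0$, starting at the given public posterior. A prime denotes the value after one more action, and one-step expectations are conditional on the current history.

*Lemma 7:* Let $\Lambda$ be finite and $\Gamma(a^*)=0$. If both maps $T_x=T_x(\cdot;\lambda_-,\lambda_+)$ are nondecreasing near $a^*$, then $(a^*,\delta_{\lambda_-},\delta_{\lambda_+})$ is a trap.

*Proof:* Put $l_0=\lambda_-$ and $l_1=\lambda_+$. Condition on $(\theta,\lambda)=(1,\lambda_+)$, an event of positive probability near the given point. Action 0 then has probability $\beta=\psi_1(a,\lambda_+)$. Let
$$R=\sum_{j=0,1}\ \sum_{l\in\Lambda\setminus\{l_j\}}\sqrt{\nu^j(l)/\nu^j(l_j)} .$$
In one step, the $(j,l)$ term is multiplied in expectation by
$$\beta\sqrt{\frac{\psi_j(a,l)}{\psi_j(a,l_j)}}+(1-\beta)\sqrt{\frac{1-\psi_j(a,l)}{1-\psi_j(a,l_j)}} .$$
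At $a=a^*$ we have $\psi_j(a,l_j)=\beta\ne\psi_j(a,l)$, so this factor is less than 1 by the Cauchy–Schwarz inequality. Choose a compact interval $J$ around $a^*$ on which both maps are nondecreasing and all these factors are at most some $\rho<1$. Then $\mathbb ER'\le\rho R$ for $a\in J$.

The definition of $T_x$ gives $\mathbb Ee^{T_x(a)}=e^a$. For $a\in J$, monotonicity puts both values $T_x(a)$ weakly on the same side of $a^*$ as $a$. Hence
$$\mathbb E|e^{T_x(a)}-e^{a^*}|=|e^a-e^{a^*}|.$$
Since $|m^j-l_j|\le R$, there is a constant $C$ with $|e^{a'}-e^{T_x(a)}|\le CR$ for $a\in J$. It follows that
$$\Phi=|e^a-e^{a^*}|+\frac{C}{1-\rho}R$$
is a nonnegative supermartingale when stopped at the first exit of $a$ from $J$. Outside $J$, $\Phi$ is at least some $c>0$. The exit probability is therefore at most $\Phi_0/c$, which is less than 1 near the given point. ■

*Lemma 8:* Let Assumption 1 hold, and let $l_0<l_1$ be points of $\Lambda$. If $a^*$ is a simple zero of $\Delta(\cdot,l_0,l_1)$, then $(a^*,\delta_{l_0},\delta_{l_1})$ is a trap.

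*Proof:* A zero can exist only if $\kappa>0$, so $W_j>0$. We draw $(\theta,\lambda)$ from the initial public posterior. Let $q^*=1/(1+e^{a^*})$, and define
$$u=(1-q)\int|\lambda-l_0|\,d\nu^0+q\int|\lambda-l_1|\,d\nu^1,\qquad d=|q-q^*|+u .$$
The process $u_n$ is the conditional expectation of $|\lambda-l_\theta|$ given the history, so it is a martingale. Let $v^j$ be the variance of $\nu^j$, and put
$$v=v^0+v^1,\qquad t=\sum_j\int|\lambda-m^j|^3\,d\nu^j,\qquad s=\partial_a\Delta(a,m^0,m^1).$$
By Jensen's inequality, $v^2\le2t$.

Fix a compact box around $(a^*,l_0,l_1)$ on which $\partial_a\Delta\neq0$ and the second coordinate is smaller than the third. For small $d$, both $|m^j-l_j|$ and $v$ are $O(u)$, so $(a,m^0,m^1)$ lies in this box. Below, the positive constants $c,C$ and the $O(\cdot)$ terms are uniform over all public posteriors with $d$ small enough. We have $D=O(d)$ and $\xi=O(1)$. By (2) and (4), $d'\le Cd$, so we may assume that the next point also lies in the box.

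*Step 1: A change of variable.* The density (2) equals $1+(\lambda-m^j)W_j\xi^j$, where $\xi^j$ is defined like $\xi$ with $\psi_j(a,m^j)$ in place of $\bar\psi$. Since $\xi^j=\xi+O(|D|)$, we obtain
$$\begin{aligned}a'-a&=D\xi+O(D^2),\\ (m^j)'-m^j&=v^jW_j\xi+O(v|D|),\\ (v^j)'-v^j&=W_j\xi^j\int(\lambda-m^j)^3d\nu^j-\bigl((m^j)'-m^j\bigr)^2=O(t).\end{aligned}$$
Define
$$Y=D+\frac{v^0W_0(a)^2-v^1W_1(a)^2}{s}.$$
The gradient of $\Delta$ is $(s,W_0,-W_1)$, and it is Lipschitz on the box. Taylor's formula gives
$$D'=D+sY\xi+O(D^2+v^2).$$
The coefficients $W_j^2/s$ are also Lipschitz on the box, so $Y-D$ changes by $O(t+v|D|+v^2)$ in one step. Therefore
$$Y'=(1+s\xi)Y+O(D^2+t).\tag{7}$$

*Step 2: A Lyapunov function.* Direct differentiation gives $\partial_aT_x(a;m^0,m^1)=1+s\xi+O(|D|)$ for both actions. By Lemma 3, $1+s\xi\ge-C|D|$. Since $\mathbb E\xi=0$, it follows that $\mathbb E|1+s\xi|\le1+C|D|$. Also $|DY|\le C(D^2+t)$. Thus (7) yields
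$$\mathbb E|Y'|\le|Y|+C(D^2+t).$$
On the other hand, (4) gives $\mathbb E(q'-q^*)^2\ge(q-q^*)^2+cD^2$. Hence, for large $C_1$ and any $C_2$, the function
$$\Phi=|Y|-C_1(q-q^*)^2+C_2u$$
satisfies
$$\mathbb E\Phi'\le\Phi+Ct.\tag{8}$$

Because the zero is simple, $c|q-q^*|-Cu\le|Y|\le Cd$. Taking $C_2$ large, we can therefore find $r_0>0$ such that (8) and $cd\le\Phi\le Cd$ hold whenever $d\le r_0$. Choose $r\in(0,r_0)$ so that $d<r$ implies $d'\le r_0$, and let $\tau$ be the first time at which $d_n\ge r$. For $d_0<r$, summing (8) up to $\tau\wedge n$ and letting $n\to\infty$ gives
$$c\,r\,\mathbb P(\tau<\infty)\le Cd_0+C\sum_{n\ge0}\mathbb E[t_n;\,n<\tau].\tag{9}$$

*Step 3: The third moments.* Let $L$ be any bounded function of $\theta$ and the first $n$ actions. The mean $m_n^\theta$ is the conditional expectation of $\lambda$ given these variables. Before time $\tau$, both states have posterior probability at least $c$. The conditional Jensen and Minkowski inequalities thus give
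$$\mathbb E[t_n;\,n<\tau]\le C\,\mathbb E\bigl[|\lambda-m_n^\theta|^3;\,n<\tau\bigr]\le8C\,\mathbb E\bigl[|\lambda-L|^3;\,n<\tau\bigr].$$
With $L=l_\theta$, the last expectation is at most $u_0\le d_0$. For $n\ge1$ we may instead take
$$L=\frac1n\sum_{i=0}^{n-1}\frac{\mathbb I\{x_i=0\}-F_\theta(a_i-\kappa)}{W_\theta(a_i)} .$$
On $\{n<\tau\}$,
$$L-\lambda=\frac1n\sum_{i=0}^{n-1}\mathbb I\{i<\tau\}\,\frac{\mathbb I\{x_i=0\}-\psi_\theta(a_i,\lambda)}{W_\theta(a_i)} .$$
Given $(\theta,\lambda)$, the summands are uniformly bounded martingale differences. By the Azuma–Hoeffding inequality, their average exceeds $z$ in absolute value with probability at most $2e^{-cnz^2}$. Its third absolute moment is therefore at most $Cn^{-3/2}$. Combining the two choices of $L$,
$$\sum_{n\ge0}\mathbb E[t_n;\,n<\tau]\le Cd_0+C\sum_{n\ge1}\min\{d_0,n^{-3/2}\}\le Cd_0^{1/3}.$$
By (9), $\mathbb P(\tau<\infty)\le Cd_0^{1/3}/r$, which is less than 1 near the given point. On $\{\tau=\infty\}$, the sequence $(a_n)$ is bounded. ■
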